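\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}

\newcommand{\Prob}{$1\mid r_j\mid\sum w_jU_j$\xspace}
\newcommand{\WTJ}{\textsc{Weighted Tardy Jobs}\xspace}
\newcommand{\BP}{\textsc{Bin Packing}\xspace}
\newcommand{\eps}{\varepsilon}

\title{Minimizing the Weighted Number of Tardy Jobs\\ with a Fixed Number of Release Dates Faster Than $2^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the scheduling problem \Prob, $n$ jobs with processing times, weights, release dates, and due dates compete for one machine, and the total weight of the jobs that miss their due dates is to be minimized. Dynamic programming over all job sets solves it in time $O^*(2^n)$. Kaul, Mnich, and Molter showed that it is solvable in pseudo-polynomial time when the number $r_\#$ of distinct release dates is fixed, and that it contains \BP with $r_\#$ bins.

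We prove that for every fixed $k$ there is an $\eps>0$ such that instances with at most $k$ distinct release dates, or at most $k$ distinct due dates, can be solved deterministically in time $O^*(2^{(1-\eps)n})$. The other numbers are unrestricted and encoded in binary. The result extends to any fixed number $m$ of identical or uniform machines, with $\eps=(2m)^{-2^{O(k)}}$. It therefore covers $Pm\mid\mid\sum w_jU_j$ and \textsc{Multiple Knapsack} with a fixed number of knapsacks. It also generalizes and derandomizes the theorem of Nederlof, Pawlewicz, Swennenhuis, and W\k{e}grzycki that \BP with a fixed number $m$ of bins can be solved exponentially faster than $2^n$. For that special case we give a second, randomized algorithm with $\eps=1/(20m)$. The best earlier bound we know of is $\eps=\widetilde\Omega(m^{-12})$.
\end{abstract}

\section{Introduction}

Choosing which jobs to complete on time is a basic task in machine scheduling. Each of $n$ jobs has a \emph{processing time}, a \emph{weight}, a \emph{release date}, and a \emph{due date}. A machine runs one job at a time without interruption, and no job may start before its release date. A job that is not finished by its due date is \emph{tardy}. The problem of minimizing the total weight of the tardy jobs on one machine is written \Prob.

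Without release dates, the problem is polynomial for unit weights~\cite{Moore} and pseudo-polynomial in general~\cite{LM}, and its parameterized complexity has been studied in~\cite{HKPS,HH}. Kaul, Mnich, and Molter~\cite{KMM} extended this study to release dates. Among other results, they gave a pseudo-polynomial algorithm for any fixed number $r_\#$ of distinct release dates or $d_\#$ of distinct due dates. They also showed that \BP with $m$ bins is a special case with $r_\#=d_\#=m$. Their work leaves the question of whether having few release dates still helps when the processing times are large and all different. The benchmark here is dynamic programming over job sets~\cite{HK}, which takes time $O^*(2^n)$ for any number of release dates.

Only special cases were known to admit a smaller base. Meet-in-the-middle algorithms solve \textsc{Knapsack} in time $O^*(2^{n/2})$~\cite{HS} and the $m$-machine problem $Pm\mid\mid\sum w_jU_j$ in time $O^*((m+1)^{n/2})$~\cite{LLST}, which beats $2^n$ only for $m\le2$. The recent algorithm of Dhar et al.~\cite{DDGGW} for an arbitrary number of machines keeps a table entry for every job set. Even \BP with four bins was open until Nederlof, Pawlewicz, Swennenhuis, and W\k{e}grzycki~\cite{NPSW} obtained randomized time $O^*(2^{(1-\eps_m)n})$ for every fixed number $m$ of bins. Their proof rests on a new theorem in additive combinatorics. Jain, Sah, and Sawhney~\cite{JSS} sharpened that theorem and obtained $\eps_m=\widetilde\Omega(m^{-12})$.

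\paragraph{Our Contributions.}
We show that a fixed number of release dates is enough to beat $2^n$.
\begin{itemize}
\item For every fixed $k$, the problem \Prob with $\min\{r_\#,d_\#\}\le k$ can be solved deterministically in time $O^*(2^{(1-\eps)n})$ for some $\eps>0$. The same holds on any fixed number $m$ of identical or uniform machines, with $\eps=(2m)^{-2^{O(k)}}$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
\item In particular, for fixed $m$ this bound holds with $\eps=(2m)^{-O(1)}$ for $Pm\mid\mid\sum w_jU_j$, for $Pm\mid r_j\mid C_{\max}$, and for \textsc{Multiple Knapsack} with $m$ knapsacks.
\item \BP with a fixed number $m$ of bins can be solved in randomized time $O^*(2^{(1-1/(20m))n})$. For equal capacities, $m$ may be part of the input (Theorem~\ref{thm:bp}). This proof uses no additive combinatorics.
\end{itemize}
The algorithms use exponential space, and the constant $\eps$ in the first two results is very small.

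Three features separate the scheduling problem from \BP. Jobs can run across release dates, so the boundaries between the ``bins'' have exponentially many possible positions. Every job has its own due date, so there can be $n$ constraints that are tight at very different scales. Finally, the tardy jobs are constrained by their weights, which are unrelated to the processing times.

A dynamic program only has to visit the prefixes of one good ordering of the jobs; Cygan et al.~\cite{CPPW} used this principle for scheduling with precedence constraints. Almost all job sets contain about half of any given set. We therefore try to steer an ordering around such sets, or else to show that it passes through a rare one. To do so, we round the processing times so that there are few subset sums, but each is attained by an exponentially small fraction of all sets. This choice of precision and the distinction between balanced and unbalanced solutions come from~\cite{NPSW}.

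Where a schedule has room to spare at this precision, we can guess approximate times and reorder the computation. Where it has none, the length of the prefix is nearly known, so the prefix is rare. The main difficulty arises when the nearest such point is too far from the middle of the ordering to exploit its rarity, but too close to pay for a guess. Procedure~3 in Section~\ref{sec:main} resolves this case by using approximate times only while the job sets are still small.

\section{Preliminaries}

\paragraph{Scheduling.}
We work with $m$ machines and let the dates depend on the machine. The job set is $J=\{1,\dots,n\}$. A job $j$ is \emph{early} if it runs for $p_j$ consecutive time units on some machine $i$ within its \emph{window} $[r_{ij},d_{ij}]$. All other jobs are tardy and need not be scheduled.

\begin{quote}
\WTJ
\begin{description}
\item[Input:] Integers $p_j\ge1$, $w_j\ge0$, and $r_{ij},d_{ij}\ge0$ for all jobs $j$ and machines $i$, and an integer $W\ge0$, all in binary.
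\item[Task:] Find a \emph{solution}, that is, a schedule whose tardy jobs have total weight at most $W$, or report that none exists.
\end{description}
\end{quote}

The numbers $r_{ij}$ and $d_{ij}$ are the \emph{dates} of machine $i$. The order $\prec_i$ sorts the jobs by $d_{ij}$, with ties broken by index. We write $p(X)=\sum_{j\in X}p_j$, and likewise for other vectors. We assume that $n$ is even, adding a weight-zero copy of a job if necessary. The notation $O^*$ hides factors polynomial in the input size.

As in~\cite{KMM}, reversing time exchanges release dates and due dates.

\begin{observation}\label{obs:mirror}
Let $t$ be the largest date of machine $i$. Replacing every window $[r_{ij},d_{ij}]$ of this machine by $[t-d_{ij},t-r_{ij}]$ gives an equivalent instance.
\end{observation}

\paragraph{Subset Sums.}
We use the following theorem.

\begin{theorem}[Jain, Sah, and Sawhney~\cite{JSS}]\label{thm:jss}
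There is an absolute constant $\gamma\ge1$ with the following property. Let $v\in\mathbb R^n$ and $n^{-2}\le\eta\le1$. If at least $2^{(1-\eta)n}$ sets $X\subseteq J$ have the same sum $v(X)$, then $v$ has at most $2^{\gamma\sqrt\eta\,n}$ distinct subset sums.
\end{theorem}

It yields the rounding described in the introduction.

\begin{lemma}\label{lem:scale}
Let $n^{-2}\le\eta\le1$. In time $O^*(2^{\gamma\sqrt\eta\,n})$ we can compute non-negative integers $\bar p_1,\dots,\bar p_n,\Delta$ and the set $\Sigma=\{\bar p(X):X\subseteq J\}$ such that
\begin{enumerate}[label=(\alph*)]
\item $0\le p(X)-\bar p(X)\le\Delta$ for all $X\subseteq J$;
\item $|\Sigma|\le2^{\gamma\sqrt\eta\,n}$;
\item for all $y\in\mathbb R$ and $\kappa\ge1$, at most $6\kappa n\,2^{(1-\eta)n}$ sets $X$ satisfy $|p(X)-y|<\kappa\Delta$.
\end{enumerate}
Moreover, decreasing $\eta$ does not decrease $\Delta$.
\end{lemma}

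\begin{proof}
Let $p^\tau$ be the vector $p$ rounded down to multiples of $\tau$. Choose the smallest $\tau\in\{1,2,4,\dots\}$ for which at least $2^{(1-\eta)n}$ sets have the same sum under $p^\tau$. Every $\tau>\max_jp_j$ has this property. Put $\bar p=p^\tau$ and $\Delta=n(\tau-1)$. Then (a) and the last claim are immediate, and (b) is Theorem~\ref{thm:jss}.

If $\tau=1$, no set satisfies the inequality in (c). Otherwise, for the sets that satisfy it, $p^{\tau/2}(X)$ is a multiple of $\tau/2$ in an interval of length at most $(4\kappa+1)n\tau/2$. There are at most $6\kappa n$ such values. By the choice of $\tau$, each is attained by fewer than $2^{(1-\eta)n}$ sets.

To test a candidate $\tau$, add the jobs one at a time and maintain the distinct subset sums with their multiplicities. If their number exceeds $2^{\gamma\sqrt\eta\,n}$, then Theorem~\ref{thm:jss} allows us to reject the candidate.
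\end{proof}

\section{Dynamic Programming over Few Job Sets}\label{sec:dp}

This section sets up a dynamic program that may visit the parts of a schedule out of chronological order. It then introduces the job sets to which we restrict the program.

A \emph{machine slot} $(i,a,b)$ is the time interval $[a,b]$ on machine $i$, where $b=\infty$ is allowed. A sequence of jobs \emph{fits} this slot if it can be run there in the given order with every job early. A sequence fits the \emph{tardy slot} if its weight is at most $W$.

A \emph{plan} is a list, in any order, of the tardy slot and some machine slots, where slots on the same machine have disjoint interiors. A \emph{filling} of a plan is an ordering of $J$, cut into consecutive and possibly empty sequences that fit the respective slots. Every filling of every plan gives a solution. We treat the prefixes of an ordering as sets, and call the prefix of size $n/2$ the \emph{middle prefix}.

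A \emph{state} is a pair $(h,t)$. It records that only the first $h$ slots have been used, and that slot $h$ is free from time $t$ on. For the tardy slot, $t$ is the weight used so far. An empty slot $(i,a,b)$ has $t=a$, and the empty tardy slot has $t=0$. States are ordered lexicographically.

Placing job $j$ in a slot $(i,a,b)$ changes $t$ to $\max\{t,r_{ij}\}+p_j$, and is allowed if the result is at most $\min\{d_{ij},b\}$. Placing it in the tardy slot changes $t$ to $t+w_j$, and is allowed if the result is at most $W$. Let $\phi_j(h,t)$ be the smallest state obtained by placing $j$ in slot $h$ or in a later, empty slot. Let it be $\infty$ if neither is possible. The map $\phi_j$ is non-decreasing.

\begin{lemma}\label{lem:dp}
Suppose we are given a plan and a family $\mathcal S$ of job sets. If some filling has all its prefixes in $\mathcal S$, then we can find a filling in time $O^*(|\mathcal S|)$.
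\end{lemma}

\begin{proof}
Let $V(\emptyset)$ be the state of the empty first slot. For non-empty $S\in\mathcal S$, compute
\[
V(S)=\min\{\phi_j(V(S\setminus\{j\})):j\in S,\ S\setminus\{j\}\in\mathcal S\}.
\]
Every finite entry comes from a valid placement of $S$. By induction and monotonicity, the entry of each prefix of the assumed filling is at most the state of that filling after the prefix. Hence $V(J)$ is finite.
\end{proof}

A \emph{test set} is an initial segment of one of the orders $\prec_i$. In particular, $J$ is a test set. A set $S$ is \emph{$s$-skewed} if
\[
\bigl|\,|S\cap Q|-|Q|/2\,\bigr|\ge s\qquad\text{for some test set }Q.
\]

\begin{lemma}\label{lem:skew}
Let $q\ge1$ be an integer.
\begin{enumerate}[label=(\alph*)]
\item There are $O^*(2^{n-q^2/(8n)})$ sets that are $(q/4)$-skewed, and they can be listed within the same time bound.
\item If the middle prefix of an ordering is $(q/2)$-skewed, then all its prefixes are $(q/4)$-skewed.
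\item Let $F\subseteq Z\subseteq J$ with $|F|\ge2q$. Let $P_1$ be the first $q$ jobs of $F$ in some order $\prec_i$, and let $P_2$ be the next $q$. Then $Z\setminus P_1$ or $Z\setminus P_2$ is $(q/2)$-skewed.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Hoeffding's inequality, a fixed test set witnesses $s$-skewness for at most a fraction $2e^{-2s^2/n}$ of all sets. There are at most $m(n+1)$ test sets. We list the skewed sets by test set and intersection size.

(b) If the size of a prefix differs from $n/2$ by at least $q/4$, use the test set $J$. Every other prefix differs from the middle prefix in fewer than $q/4$ jobs.

(c) Some test set contains $P_1$ and avoids $P_2$. The sizes of its intersections with $Z\setminus P_1$ and $Z\setminus P_2$ differ by $q$.
\end{proof}

\section{{\boldmath\Prob} with constant {\boldmath$r_\#$}}\label{sec:main}

Our main theorem is stated for several machines. The single-machine problem is the case $m=1$.

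\begin{theorem}\label{thm:main}
For all fixed $m,k\ge1$ there is an $\eps=(2m)^{-2^{O(k)}}$ such that \WTJ on $m$ machines, each with at most $k$ distinct release dates or at most $k$ distinct due dates, can be solved deterministically in time $O^*(2^{(1-\eps)n})$.
\end{theorem}

By Observation~\ref{obs:mirror}, we may assume that every machine has at most $k$ release dates. We first describe three procedures and show that they are fast and return only solutions. We then show that one of them succeeds whenever a solution exists.

\paragraph{Parameters.}
Put
\[
N=mk,\qquad \mu_1=\frac1{300\gamma N},\qquad \mu_{\ell+1}=\mu_\ell^{15},\qquad \eps=\frac{\mu_{k+2}^2}{32}.
\]
We assume $n\ge2/\mu_{k+2}$, since smaller instances can be solved by enumeration. Let $q_*=\lfloor\mu_{k+2}n\rfloor$.

A \emph{level} is an index $\ell\in\{1,\dots,k+1\}$. For each level let $g_\ell=\lfloor\mu_\ell n/2\rfloor$, and apply Lemma~\ref{lem:scale} with $\eta=\mu_\ell^6$ to obtain $\bar p^{(\ell)}$, $\Delta_\ell$, and $\Sigma_\ell$. Then $\Delta_1\le\Delta_\ell$ and
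\[
\mu_{k+2}n/2\le q_*\le\mu_{\ell+1}n\le\mu_\ell n/3\le g_\ell .
\]
Since $2\gamma\mu_\ell^3-\mu_\ell^2/72\le-\mu_\ell^2/150\le-\eps$, we have
\begin{equation}\label{eq:budget}
2^{n-q_*^2/(8n)}\le2^{(1-\eps)n}
\qquad\text{and}\qquad
|\Sigma_\ell|^2\,2^{n-g_\ell^2/(8n)}\le2^{(1-\eps)n}.
\end{equation}

A plan is \emph{basic} if it has at most $2N$ machine slots and every finite endpoint of a slot is a date of its machine. An \emph{anchor} is a number obtained from $0$ or $p(J)$ by adding or subtracting at most $2N+2$ dates. As $m$ and $k$ are fixed, there are polynomially many basic plans and anchors. A set $X$ is \emph{$\ell$-anchored} if
\[
|p(X)-y|<2n(N+1)\Delta_\ell\qquad\text{for some anchor }y.
\]

\paragraph{Procedure 1.}
Apply Lemma~\ref{lem:dp} to every basic plan. The family $\mathcal S$ contains all $(q_*/4)$-skewed sets. For each level $\ell$, it also contains all sets that differ from an $\ell$-anchored set in at most $(k+2)\mu_{\ell+1}n$ jobs.

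\begin{observation}\label{obs:one}
Procedure 1 succeeds if some basic plan has a filling in which
\begin{enumerate}[label=(\alph*)]
\item the middle prefix is $(q_*/2)$-skewed, or
\item for some level $\ell$, there is an $\ell$-anchored prefix whose size is within $(k+1)\mu_{\ell+1}n$ of $n/2$.
\end{enumerate}
\end{observation}

Case (a) is Lemma~\ref{lem:skew}(b). In case (b), a prefix that is not $(q_*/4)$-skewed has size within $\mu_{\ell+1}n$ of $n/2$. It is therefore close enough to the anchored prefix to lie in $\mathcal S$.

\paragraph{Procedure 2.}
Try every basic plan, every machine slot $(i,a,b)$ in it, and all $\sigma,\sigma'\in\Sigma_1$. Put $\theta=a+\sigma+\Delta_1$ and $\theta'=\theta+\sigma'+\Delta_1$, and skip the choice if $\theta'>b$. Replace the slot by the two slots $(i,a,\theta)$ and $(i,\theta',b)$, and append $(i,\theta,\theta')$ to the end of the plan. Apply Lemma~\ref{lem:dp} with the $(g_1/4)$-skewed sets.

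\paragraph{Procedure 3.}
This procedure looks for a solution in which one slot contains a set $F$ of jobs that can be run in any order, followed by a sequence $Y$. It chooses $Y$ \emph{before} $F$, knowing only that $Y$ ends in an interval $[e^-,e^+]$.

Try every basic plan, every machine slot $(i,a,b)$ in it, every level $\ell$, and all dates $\alpha,\beta$ of machine $i$. Let $h$ be the position of the slot in the plan. We drop the index $\ell$ from $\bar p^{(\ell)}$, $\Delta_\ell$, $\Sigma_\ell$, and $g_\ell$. Try every pair $(e^-,s)$ of one of two types:
\begin{enumerate}[label=(\roman*)]
\item $e^-=y+z\Delta$ for a date $y$ of machine $i$ and an integer $z$ with $|z|\le2n$, and $s=q_*/4$;
\item $e^-=a+\sigma$ for some $\sigma\in\Sigma$, and $s=g/4$.
\end{enumerate}
Finally, try every $e^+\in[e^-,b]$ that is a date of machine $i$ or equals $e^-+\Delta$.

For each choice, compute the table $V$ of Lemma~\ref{lem:dp} on all sets of size at most $n/2-g$. Then fill three more tables. The entries $O_1(S,\sigma)$ exist for $|S|\le n/2-g$ and $\sigma\in\Sigma$. The entries $O_2(S)$ and $V'(S)$ exist for $s$-skewed sets $S$. An entry is the smallest finite value offered to it by the following rules, or $\infty$ if there is none. Throughout, $j\notin S$.
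\begin{enumerate}[label=(R\arabic*)]
\item Suppose $V(A)=(h',t)$ with $h'\le h$. Let $x(A)=\max\{\alpha,t\}$ if $h'=h$, and $x(A)=\max\{\alpha,a\}$ otherwise. Offer $x(A)-p(A)$ to $O_1(A,0)$.
\item If $e^+-\sigma\le d_{ij}$ and $e^--\sigma-\bar p_j-\Delta\ge r_{ij}$, offer $O_1(S,\sigma)$ to $O_1(S\cup\{j\},\sigma+\bar p_j)$.
\item If $e^+-\sigma\le\beta$, offer $O_1(S,\sigma)$ to $O_2(S)$.
\item If $r_{ij}\le\alpha$ and $d_{ij}\ge\beta$, offer $O_2(S)$ to $O_2(S\cup\{j\})$.
\item If $O_2(S)+p(S)\le e^+$, offer the state $(h,\max\{e^-,O_2(S)+p(S)\})$ to $V'(S)$.
\item Offer $\phi_j(V'(S))$ to $V'(S\cup\{j\})$.
\end{enumerate}
The tables are filled one after another, each by increasing set size. The procedure succeeds if $V'(J)$ is finite.

\begin{lemma}\label{lem:sound}
Each procedure runs in time $O^*(2^{(1-\eps)n})$ and yields a solution when it succeeds.
\end{lemma}

\begin{proof}
\emph{Running time.} By Lemma~\ref{lem:scale}(c), the number of $\ell$-anchored sets is $O^*(2^{(1-\mu_\ell^6)n})$. We list them by splitting $J$ into halves and sorting the subset sums of each half, at an additional cost of $O^*(2^{n/2})$~\cite{HS}. For $x\le1/2$, a Hamming ball of radius $xn$ contains at most $2^{2\sqrt x\,n}$ sets. Here $x=(k+2)\mu_{\ell+1}\le\mu_\ell^{14}$, and $\mu_\ell^6-2\mu_\ell^7\ge\eps$. Together with Lemma~\ref{lem:skew}(a) and~\eqref{eq:budget}, this bounds Procedure~1.

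Procedure~2 makes $O^*(|\Sigma_1|^2)$ calls, so the second inequality in~\eqref{eq:budget} bounds it.

In Procedure~3, every set of size at most $n/2-g$ is $(g/4)$-skewed. Hence $V$ and $O_1$ have $O^*(|\Sigma|\,2^{n-g^2/(8n)})$ entries, and they are computed $O^*(|\Sigma|)$ times. The tables $O_2$ and $V'$ have $O^*(2^{n-q_*^2/(8n)})$ entries for each of the polynomially many choices of type~(i). They have $O^*(2^{n-g^2/(8n)})$ entries for each of the $O^*(|\Sigma|)$ choices of type~(ii). All three totals are bounded by~\eqref{eq:budget}.

\emph{Correctness.} Procedures~1 and~2 return fillings of plans. For Procedure~3, consider a state $(h,e)$ offered to $V'(S)$ by (R5). Tracing back partitions $S$ into a set $A$ from (R1), a set $Y$ added by (R2), and a set $F$ added by (R4). We have
\[
e=\max\{e^-,\ x(A)+p(F)+p(Y)\}\in[e^-,e^+].
\]
Place $A$ according to $V(A)$, which leaves slot $h$ free from time $x(A)$ on.

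Run $Y$ without idle time so that it ends at $e$, in the reverse of the order in which its jobs were added. Let $j\in Y$ be followed by the set $Y'\subseteq Y$. Then $j$ was added with $\sigma=\bar p(Y')$. It ends at $e-p(Y')\le e^+-\sigma\le d_{ij}$, and it starts at
\[
e-p(Y'\cup\{j\})\ge e^--\sigma-\bar p_j-\Delta\ge r_{ij}.
\]
Run $F$ without idle time from $x(A)\ge\alpha$. It ends no later than $e-p(Y)\le e^+-\bar p(Y)\le\beta$. Thus its jobs are early and do not overlap $Y$.

We have placed $S$ in the first $h$ slots, and slot $h$ is free from time $e\le b$ on. Rule (R6) extends valid placements to valid placements.
\end{proof}

To show that some procedure succeeds, we cut a solution into pieces of two kinds. A \emph{head} nearly fills its slot, and a \emph{tail} can be delayed. The exchange argument in the following proof is standard; it also underlies the dynamic program in~\cite{KMM}.

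\begin{lemma}\label{lem:pieces}
Suppose a solution exists. Then $J$ can be partitioned into a set $T$ with $w(T)\le W$, at most $N$ non-empty sequences called heads, and at most $N$ non-empty sequences called tails. Each head and tail has its own slot. These slots and the tardy slot form a basic plan in any order, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item A head $H$ with slot $(i,a,b)$ fits when run from $a$ without idle time, and $0\le b-a-p(H)<2n\Delta_1$.
\item A tail with slot $(i,a,b)$ fits when run from $a$ without idle time, and each of its jobs $j$ then ends by $\min\{d_{ij},b\}-2\Delta_1$.
\item The jobs on machine $i$ are partitioned into at most $k$ \emph{runs}, each meeting at most one head and one tail. Within a head or tail, the jobs of a run are consecutive and increasing in $\prec_i$. Within a head timed as in (a), they are all released by the time the first of them starts.
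\end{enumerate}
\end{lemma}

\begin{proof}
Let $T$ be the tardy set of a solution. On each machine $i$, take the feasible order of its jobs that is lexicographically smallest under $\prec_i$, and start every job as early as possible. Group the jobs into runs according to the largest release date of the machine that does not exceed their starting time.

All jobs of a run are released when the run starts, so it has no idle time. Suppose $j'$ directly follows $j$ in a run and $j'\prec_i j$. Swapping them makes $j$ end at the old completion time of $j'$, which is at most $d_{ij'}\le d_{ij}$. This gives a smaller feasible order, a contradiction. So every run is increasing.

A \emph{busy period} is a maximal sequence of jobs without idle time. It starts at a release date and is a union of runs, so there are at most $N$ busy periods in total. Consider one, say $j_1,j_2,\dots$ on machine $i$. Let $C_0$ be its starting time and $C_v$ the completion time of $j_v$. Let $b$ be the starting time of the next busy period on this machine, or $\infty$ if there is none. Put $\lambda_v=\min\{d_{ij_v},b\}$, which is a date.

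Let $u\ge1$ be the largest index with $\lambda_u-C_u<2u\Delta_1$. If there is none, put $u=0$ and $\lambda_0=C_0$. The first $u$ jobs form a head with slot $(i,C_0,\lambda_u)$, and the others form a tail with slot $(i,\lambda_u,b)$. Empty heads and tails are discarded. This gives (a) and (c).

Starting the tail at $\lambda_u$ delays it by at most $2u\Delta_1$. For $v>u$ we have $C_v\le\lambda_v-2v\Delta_1$, so $j_v$ now ends by $\lambda_v-2\Delta_1$. This gives (b).
\end{proof}

Fix such a partition for the next three lemmas. Summing the inequality in Lemma~\ref{lem:pieces}(a) over heads gives the following.

\begin{observation}\label{obs:anchor}
Suppose a head exists, so that $\Delta_1>0$. Let $X$ be a union of heads or the complement of such a union. Then $p(X)$ is at distance less than $2nN\Delta_1$ from an anchor that uses at most $2N$ dates. In particular, $X$ is $\ell$-anchored for every level $\ell$.
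\end{observation}

\begin{lemma}\label{lem:tails}
If the tails contain at least $n/8$ jobs, then Procedure~2 succeeds.
\end{lemma}

\begin{proof}
Order the pieces with the tails first. Among the first $\lceil n/8\rceil$ jobs, some run contributes a set $F$ of at least $n/(8N)\ge2g_1$ jobs. They are consecutive in one tail, with slot $(i,a,b)$ say, and increasing in $\prec_i$.

Let $Z\supseteq F$ be the prefix of size $n/2+g_1$. Lemma~\ref{lem:skew}(c) gives a set $P$ of $g_1$ consecutive jobs of $F$ such that $Z\setminus P$ is $(g_1/2)$-skewed. Move $P$ to the end of the ordering. The middle prefix becomes $Z\setminus P$, so all prefixes are $(g_1/4)$-skewed.

It remains to check that the new ordering fills one of the plans tried. Let $U$ be the part of the tail before $P$, and take $\sigma=\bar p^{(1)}(U)$ and $\sigma'=\bar p^{(1)}(P)$. Then
\[
p(U)\le\theta-a\le p(U)+\Delta_1,\qquad p(P)\le\theta'-\theta\le p(P)+\Delta_1.
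\]
Run $U$ from $a$, run $P$ from $\theta$, and run the rest of the tail from $\theta'$. Every job is delayed by an amount between $0$ and $2\Delta_1$. By Lemma~\ref{lem:pieces}(b), we have $\theta'\le b$ and all three parts fit their slots.
\end{proof}

\begin{lemma}\label{lem:tardy}
If the tails contain fewer than $n/8$ jobs and the heads contain at most $n/2$ jobs, then Procedure~1 succeeds.
\end{lemma}

\begin{proof}
List the heads, then $T$, then the tails. If the heads contain more than $n/2-q_*$ jobs, then their union satisfies Observation~\ref{obs:one}(b), by Observation~\ref{obs:anchor}.

Otherwise, the prefix $Z$ of size $n/2+q_*$ consists of the heads and at least $2q_*$ jobs of $T$. Lemma~\ref{lem:skew}(c) gives a set $P\subseteq Z\cap T$ of size $q_*$ such that $Z\setminus P$ is $(q_*/2)$-skewed. The order within $T$ is arbitrary, so we can make $Z\setminus P$ the middle prefix. Now Observation~\ref{obs:one}(a) applies.
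\end{proof}

\begin{lemma}\label{lem:heads}
If the heads contain more than $n/2$ jobs, then Procedure~1 or Procedure~3 succeeds.
\end{lemma}

\begin{proof}
Suppose Procedure~1 fails. We exhibit a successful choice for Procedure~3.

\emph{Step 1: two orderings.}
List the heads first, and let $H$ be the head containing position $n/2$. Let $L$ consist of the heads before $H$, and let $R$ consist of all pieces after $H$, including $T$. Both $L,H,R$ and $R,H,L$ are fillings of basic plans. Let $H_v$ be the set of the first $v$ jobs of $H$, and put $c=n/2-|L|$. The two middle prefixes are
\[
Z_1=L\cup H_c\qquad\text{and}\qquad Z_2=R\cup H_{|H|-c}.
\]
Exchange the names of $L$ and $R$ if necessary, so that $c\le|H|-c$. Observation~\ref{obs:anchor} applies to $L$ in either case. Let $(i,a,b)$ be the slot of $H$, and put $C_v=a+p(H_v)$.

\emph{Step 2: few jobs of $H$ are due by time $C_c$.}
Consider the test set $D=\{j:d_{ij}\le C_c\}$. All jobs of $H$ are early, so $H\cap D\subseteq H_c\subseteq H_{|H|-c}$. Consequently,
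\[
|Z_1\cap D|+|Z_2\cap D|=|D|+|H\cap D|.
\]
If $|H\cap D|\ge q_*$, then $Z_1$ or $Z_2$ is $(q_*/2)$-skewed, and Procedure~1 would succeed. Hence $|H\cap D|<q_*$. From now on we use the ordering $L,H,R$.

\emph{Step 3: a large set near the middle that can be reordered.}
A \emph{zone} is a non-empty intersection of a run with $H_c\setminus D$. There are at most $k$ zones. By Lemma~\ref{lem:pieces}(c), the jobs of a zone are consecutive in $H$ and are released when the zone starts. They are all due after $C_c$.

There are $k+1$ levels, so we can choose a level $\ell$ such that no zone has size in $[\mu_{\ell+1}n,\mu_\ell n)$. Call a zone \emph{large} if it has at least $\mu_\ell n$ jobs. By Step~2, fewer than $(k+1)\mu_{\ell+1}n$ jobs of $H_c$ lie outside large zones. If there were no large zone, the prefix $L$ would satisfy Observation~\ref{obs:one}(b).

Let $F$ be the last large zone, and let it end at position $f$ of $H$. Dropping the index $\ell$ as in Procedure~3, we have
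\begin{equation}\label{eq:zone}
|F|\ge2g\qquad\text{and}\qquad c-(k+1)\mu_{\ell+1}n<f\le c.
\end{equation}

\emph{Step 4: the next position close to a date.}
Call a position $v$ of $H$ \emph{pinned} if $C_v$ is at distance less than $2n\Delta$ from a date of machine $i$. Position $|H|$ is pinned by Lemma~\ref{lem:pieces}(a). If $v$ is pinned, then $L\cup H_v$ is $\ell$-anchored, by Observation~\ref{obs:anchor} and $p(H_v)=C_v-a$.

Let $u\ge f$ be the first position that is pinned or equals $c+g$, and put $q=u-c\le g$. If $q<q_*$, then $u$ is pinned, and by~\eqref{eq:zone} the prefix $L\cup H_u$ would satisfy Observation~\ref{obs:one}(b). Hence $q_*\le q\le g$. Define
\[
A=L\cup H_{f-|F|},\qquad Y=H_u\setminus H_f,\qquad Z=A\cup F\cup Y=L\cup H_u.
\]
Then $|Z|=n/2+q$ and $|A\cup Y|=|Z|-|F|\le n/2-g$.

\emph{Step 5: the choice for Procedure 3.}
Take the plan of $L,H,R$, the slot of $H$, and the level $\ell$. Let $\alpha=\max_{j\in F}r_{ij}$ and $\beta=\min_{j\in F}d_{ij}$. Then $\alpha\le C_{f-|F|}$ and $\beta\ge C_f$.

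If $u$ is pinned, some pair $(e^-,s)$ of type (i) has $e^-\le C_u\le e^-+\Delta$. Otherwise $q=g$, and the pair of type (ii) with $e^-=a+\bar p(H_u)$ satisfies the same inequalities. In both cases $s\le q/4$.

Let $y$ be the smallest date of machine $i$ with $y\ge C_u$, and put $e^+=\min\{e^-+\Delta,y\}$. Since $b\ge C_u$ is a date, $y$ exists and $e^+\le b$. Also,
\[
C_u-\Delta\le e^-\le C_u\le e^+\le C_u+\Delta.
\]

\emph{Step 6: the choice succeeds.}
We have $V(A)\le(h,C_{f-|F|})$, so (R1) gives $O_1(A,0)\le o$, where
\[
o=C_{f-|F|}-p(A)=C_u-p(Z).
\]
For $f\le v\le u$, put $\sigma_v=\bar p(H_u\setminus H_v)$. Then $C_u-C_v-\Delta\le\sigma_v\le C_u-C_v$, and hence
\begin{equation}\label{eq:tests}
e^+-\sigma_v\le C_v+2\Delta\qquad\text{and}\qquad e^--\sigma_v-\Delta\ge C_v-2\Delta.
\end{equation}
No position $v$ with $f\le v<u$ is pinned. For these positions, every date of machine $i$ is at distance at least $2\Delta$ from $C_v$.

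Add the jobs of $Y$ from last to first by (R2). The job at position $v$ changes $\sigma_v$ to $\sigma_{v-1}$. Its release date is at most $C_{v-1}$, hence at most $C_{v-1}-2\Delta$, so it passes the release test by~\eqref{eq:tests}. If $v<u$, its due date is at least $C_v$, hence at least $C_v+2\Delta$, so it passes the due date test. If $v=u$, it passes that test because $\sigma_u=0$ and $e^+\le y$. Likewise, $f<u$ gives $\beta\ge C_f+2\Delta$, so (R3) applies. We obtain $O_2(A\cup Y)\le o$.

By Lemma~\ref{lem:skew}(c), there is a set $P\subseteq F$ of size $q$ such that $Z\setminus P$ is $(q/2)$-skewed. Consider the ordering that lists $A$, then $Y$ reversed, then $F\setminus P$, then $P$, and then the remaining jobs in their original order. Its middle prefix is $Z\setminus P$. By Lemma~\ref{lem:skew}(b), all its prefixes are $s$-skewed, so they have entries in $O_2$ and $V'$.

Following this ordering, (R4) gives $O_2(Z)\le o$. Since $o+p(Z)=C_u\in[e^-,e^+]$, rule (R5) gives $V'(Z)\le(h,C_u)$. The filling $L,H,R$ places the remaining jobs from the state $(h,C_u)$. By monotonicity, (R6) makes $V'(J)$ finite.
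\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Computing the roundings takes time $O^*(2^{\gamma\mu_1^3n})$, which is within the claimed bound. Run all three procedures. By Lemma~\ref{lem:sound}, this takes time $O^*(2^{(1-\eps)n})$, and any success yields a solution. If a solution exists, then the partition from Lemma~\ref{lem:pieces} satisfies the hypothesis of Lemma~\ref{lem:tails}, \ref{lem:tardy}, or~\ref{lem:heads}, so some procedure succeeds. Finally,
\[
\eps=\tfrac1{32}\,(300\gamma mk)^{-2\cdot15^{k+1}}=(2m)^{-2^{O(k)}}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:main}
Fix $m$ and $k$. The following problems can be solved deterministically in time $O^*(2^{(1-\eps)n})$:
\begin{enumerate}[label=(\alph*)]
\item minimizing the weighted number of tardy jobs on $m$ identical or uniform machines when $\min\{r_\#,d_\#\}\le k$, with $\eps=(2m)^{-2^{O(k)}}$;
\item $Pm\mid\mid\sum w_jU_j$, $Pm\mid r_j\mid C_{\max}$, \textsc{Multiple Knapsack} with $m$ knapsacks, and \BP with $m$ bins, with $\eps=(2m)^{-O(1)}$.
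\end{enumerate}
\end{corollary}

\begin{proof}
Binary search over $W$ finds an optimal schedule. A machine of integer speed $v_i$ is modeled by the windows $[v_ir_j,v_id_j]$. This proves (a).

All problems in (b) have $k=1$. A makespan bound is a common due date with $W=0$, and we find the best bound by binary search. A knapsack or bin of capacity $B_i$ is a machine on which all windows equal $[0,B_i]$.
\end{proof}

\section{Bin Packing with {\boldmath$m$} bins}

In \BP, a set $J$ of $n$ items with integer sizes $p_j\ge0$ must be distributed over bins with integer capacities $B_1,\dots,B_m\ge1$. For this special case, a different method gives a much larger saving.

\begin{theorem}\label{thm:bp}
\BP can be decided in time $O^*(2^m\cdot2^{(1-1/(20m))n})$ by a randomized algorithm that rejects every no-instance and accepts every yes-instance with probability at least $1/2$. The hidden polynomial does not depend on $m$. If all capacities are equal, the factor $2^m$ can be omitted.
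\end{theorem}

The idea is to leave one bin with many items unspecified. We require the other bins to be so full that whatever remains fits into it. The task then becomes finding disjoint sets that need not cover all items, which an algebraic sieve does in fewer than $2^n$ steps. We again assume that $n$ is even, adding an item of size zero if necessary.

A \emph{guess} consists of a bin $h^*$, a set $H$ of other bins, an integer $G$ with $0\le G\le2m^2$, and a possibly fractional power of two $u$ with $1/(2m)\le u\le\max_hB_h$. A tuple of item sets $(X_h)_{h\in H\cup\{0\}}$ is \emph{valid} for the guess if the following hold.
\begin{enumerate}[label=(V\arabic*)]
\item For $h\in H$, we have $p(X_h)\le B_h$, and the \emph{class} $\lceil(B_h-p(X_h))/u\rceil$ of $X_h$ is at most $2m$. These classes sum to $G$.
\item The set $X_0$ has at most $n/10$ items, can be packed into the bins outside $H\cup\{h^*\}$, and satisfies
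\[
p(X_0)\ge p(J)-B_{h^*}-\sum_{h\in H}B_h+uG.
\]
\end{enumerate}

\begin{lemma}\label{lem:cert}
If some guess has a valid tuple of pairwise disjoint sets, then the items can be packed. Conversely, if the items can be packed, then some guess has such a tuple that leaves at least $n/(10m)$ items uncovered.
\end{lemma}

\begin{proof}
By (V1), $\sum_{h\in H}p(X_h)\ge\sum_{h\in H}B_h-uG$. Together with (V2), this shows that the uncovered items have total size at most $B_{h^*}$. They fit into bin $h^*$.

Conversely, take a packing, and call a bin \emph{big} if it holds at least $n/(10m)$ items. Let $X_0$ be the set of items in the other bins, so $|X_0|\le n/10$. Let $\delta_h$ be the unused capacity of bin $h$. Choose a big bin $h^*$ with the largest unused capacity $\delta$. Let $H$ be the set of the other big bins, and let $X_h$ be their contents.

If $\delta=0$, take $u=1$; all classes are zero. Otherwise choose $u$ with $\delta/(2m)<u\le\delta/m$. Every class is then at most $2m$, and rounding adds at most $|H|u\le\delta$ in total. In both cases the sum $G$ of the classes satisfies $uG\le\delta+\sum_{h\in H}\delta_h$. Now (V2) follows from
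\[
p(X_0)=p(J)-B_{h^*}-\sum_{h\in H}B_h+\delta+\sum_{h\in H}\delta_h .
\]
The uncovered items are those of the big bin $h^*$.
\end{proof}

The next lemma applies multilinear detection~\cite{Koutis,Williams}, in the form of a determinant sieve~\cite{BHKK17,EKW}, to one half of the items. It applies fast subset convolution to the other half. The latter computes $(f*f')(S)=\sum_{S'\subseteq S}f(S')f'(S\setminus S')$ for all subsets $S$ of a $t$-element set with $O(t^22^t)$ ring operations~\cite{BHKK07}.

\begin{lemma}\label{lem:sieve}
Fix a guess, a set $Q$ of $n/2$ items, and an integer $0\le d\le n/2$. In time $O^*(2^{d+n/2})$ we can test whether there is a valid tuple of pairwise disjoint sets that covers exactly $d$ items of $Q$. The test has no false positives and detects such a tuple with probability at least $1/2$.
\end{lemma}

\begin{proof}
Work over a field of characteristic two with between $4n$ and $8n$ elements. Define
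\[
\Phi(x,y)=\sum_{(X_h)}\ \prod_{h\in H\cup\{0\}}\Bigl(\prod_{j\in X_h}y_{h,j}\prod_{j\in X_h\cap Q}x_j\Bigr).
\]
The sum ranges over the valid tuples whose sets are pairwise disjoint \emph{outside} $Q$ and satisfy $\sum_h|X_h\cap Q|=d$. Different tuples have different monomials in $y$.

For $I\subseteq\{1,\dots,d\}$, put $x^I_j=\sum_{l\in I}z_{j,l}$ with new variables $z_{j,l}$. Let $\Psi(y,z)=\sum_I\Phi(x^I,y)$. In this sum, a monomial $x_{j_1}\cdots x_{j_d}$ becomes
\[
\sum_{\pi\colon\{1,\dots,d\}\to\{1,\dots,d\}}2^{\,d-|\mathrm{im}\,\pi|}\prod_{t=1}^dz_{j_t,\pi(t)}=\det(z_{j_t,l})_{t,l},
\]
because the characteristic is two. The determinant is the zero polynomial exactly when an item is repeated. So $\Psi$ is non-zero exactly when the desired tuple exists. Its degree is at most $2n$. By the Schwartz--Zippel lemma, evaluating $\Psi$ at a random point gives the required test. This takes $2^d$ evaluations of $\Phi$.

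It remains to evaluate $\Phi$ at a given point in time $O^*(2^{n/2})$. For each $h$ and each $S\subseteq J\setminus Q$, let $f_h(S)$ be the sum of the bracketed products over all permitted sets $X_h$ with $X_h\setminus Q=S$. Two formal variables record $|X_h\cap Q|$ and the class of $X_h$, where $X_0$ has class zero.

There are at most $2^{0.47n}$ sets of at most $n/10$ items. The recurrence of Lemma~\ref{lem:dp}, with the available bins as slots, determines which of them can be packed. We obtain $f_0$ by scanning these sets.

For $h\in H$, fixing $S$ and a class restricts $p(X_h\cap Q)$ to an interval. Sort the subsets of $Q$ of each cardinality by total size, and store the prefix sums of their products. Each coefficient of $f_h(S)$ then takes two binary searches and a multiplication by $\prod_{j\in S}y_{h,j}$.

Finally, form the subset convolution of all $f_h$, sum its values over all $S\subseteq J\setminus Q$, and extract the coefficient for cardinality $d$ and total class $G$. This is the value of $\Phi$.
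\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bp}]
Split $J$ into two halves. Apply Lemma~\ref{lem:sieve} to every guess, each half $Q$, and every $d\le n/2-n/(20m)$, and accept if some test does. By Lemma~\ref{lem:cert}, a no-instance is never accepted. In a yes-instance, one half contains at least $n/(20m)$ items left uncovered by the tuple from Lemma~\ref{lem:cert}, so some test accepts with probability at least $1/2$.

There are $O^*(2^m)$ guesses. With equal capacities, the choice of $h^*$ and $H$ matters only through $|H|$, so polynomially many guesses suffice.
\end{proof}

\section{Conclusion}

A fixed number of release dates or due dates suffices to solve \Prob exponentially faster than by dynamic programming over all job sets, and this remains true on a fixed number of identical or uniform machines. Three questions remain open.
\begin{itemize}
\item Can $\eps$ in Theorem~\ref{thm:main} be made polynomial in $1/k$? The doubly exponential loss comes from the choice of a level in Step~3 of Lemma~\ref{lem:heads}.
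\item Does Theorem~\ref{thm:main} extend to unrelated machines? Observation~\ref{obs:anchor} needs the same processing times on all machines.
\item Can \Prob be solved in time $O^*(2^{(1-\eps)n})$ with no restriction on the dates? By the reduction in~\cite{KMM} and Nederlof's algorithm for linearly many bins~\cite{Nederlof}, this would give a randomized algorithm of the same kind for \BP with any number of equal bins.
\end{itemize}

\end{document}
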